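# Worst-Case Premium Principles as Optimal Insurance Menus under Small Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolistic insurer offers per-claim contracts to customers who privately know their claim frequency, their claim-size distribution and their risk attitude. Types form a compact set of any dimension, and neither the shape of the coverage nor the pricing rule is prescribed. We study this screening problem as risk aversion tends to zero. Suppose that the frequency has a regular conditional density that is positive at its upper endpoint, and that an explicit leading constant is nonzero. Then a single premium principle earns a fraction tending to one of the optimal profit: charge for each coverage the largest cost it could have for any type. This rule depends on the prior only through its support, and it does not depend on customers' preferences, which may be mean–variance or, for bounded losses, expected utility. With known severity and a risk-neutral insurer it is the expected-value principle. With finitely many claim sizes, every positive monotone sublinear principle arises in this way. For a class of priors with infinite-dimensional types and mean–variance customers, the rule is exactly optimal without any limit. If instead the frequency is known, we find the leading-order optimum for mean–variance customers under an exposure condition. For exponential losses, excess-of-loss menus then earn a vanishing share of the optimal profit.

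## 1 Introduction

An applicant for insurance usually knows more than the insurer about three things: how often he will claim, how large his claims will be, and how much he dislikes risk. Economic theory responds with a menu of contracts fitted to the distribution of these characteristics. Actuarial work usually starts from a premium principle, a formula that prices any coverage the customer requests.

The economic theory begins with Rothschild and Stiglitz (1976) and Stiglitz (1977). For a loss of fixed size, Chade and Schlee (2012) characterize the monopoly menu and Hendren (2013) determines when trade breaks down. For random losses and dual utility, Gershkov et al. (2023) treat a hidden risk parameter and Ghossoub et al. (2025) a hidden attitude. In these papers the type is one-dimensional. Models with several hidden characteristics, such as Aryal et al. (2015) and Chade et al. (2022), confine coverage to a one-parameter family. Andraos and Ghossoub (2026) allow arbitrary types and general indemnities, and characterize which allocations can be implemented.

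Han et al. (2026) and Han and Li (2026) combine the two approaches. In a mean–variance (MV) compound Poisson model, they derive truthful menus under the variance principle and the expected-value principle, respectively. The latter paper restricts coverage to the excess-of-loss form when the risk type is hidden. It leaves open the cases of jointly hidden risk and attitude and of preferences beyond MV. It also contrasts menus with worst-case (ambiguity) modelling, which it regards as unsuited to eliciting information. Both papers take the premium principle as given. This leaves a basic question: would an insurer who may offer any menu choose a premium principle, and if so, which one?

We answer this question when risk aversion is of small order $\varepsilon$. Define the *worst-case principle* by

$$\text{premium of } l=\max_{\text{types }\tau}\ \text{cost of providing } l \text{ to } \tau .$$

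Our main result is Theorem 3.1. Frequency, severity and attitude are all hidden and may be dependent. Assume that the conditional density of the frequency is regular and positive at its upper endpoint, and that the constant $A$ in (3.3) is positive. Then the best menu and the worst-case principle both earn $(A+o(1))\varepsilon^2$. No fee, quantity discount or screening of attitudes improves the leading term. All asymptotically optimal menus leave the same rents, and they divide the realized surplus equally between the insurer and the customers. If the density instead behaves like $t^{\alpha-1}$ at distance $t$ from the endpoint, the principle secures the limiting share $\alpha^{1-\alpha}$, and this constant is sharp.

The theorem derives premium principles from profit maximization by a Bayesian insurer. With finitely many claim sizes and a risk-neutral insurer, it produces every positive monotone sublinear principle, including the expected-value and standard-deviation principles (Corollary 3.1).

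In this limit the market is thin, so we also prove two results for MV customers that involve no limit. Theorem 3.2 gives a class of priors, with hidden severity and attitude, for which the principle is exactly optimal. Proposition 3.2 gives explicit guarantees when the severity is known.

We then turn to known frequency, the setting of Han and Li (2026). Under an exposure condition and the usual regularity of attitudes, the optimal profit has order $\varepsilon$ and is given by a projection formula (Theorem 4.1). For exponential losses the projection is tent-shaped, whereas excess-of-loss menus earn only $O(\varepsilon^2)$ under a regular product prior.

The closest precedent we know is one-dimensional. Chade and Schlee (2012) relate the curvature of the premium to the type density. For uniform types and quadratic utility, the monopoly tariff is the expected cost of the riskiest type; see Gottlieb and Sandmann (2026, Example 1 and Section 3.4). We show that this apparently special solution governs general multidimensional markets when risk aversion is small. Our upper bound integrates the envelope condition of Myerson (1981) along paths in the type space, a method due to Armstrong (1996) and developed by Haghpanah and Hartline (2014). That bound is not tight by itself, and Lemma 3.1 supplies the missing constraint across paths. The use of exposing functionals in Section 4 comes from Crémer and McLean (1988) and McAfee and Reny (1992). Fluet and Pannequin (1997) and Young and Browne (1997) showed with two types that hidden severity can overturn deductibles.

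Section 2 sets out the model. Section 3 treats hidden frequency, and Section 4 known frequency. Section 5 gives examples, and Section 6 concludes.

## 2 Stackelberg framework

A customer has type $\tau=(\lambda,s)$. Here $\lambda\ge0$ is his claim frequency, and $s$ is a point of a compact metric space $S$ that determines his severity and attitude. The claim size $Y$ has density $f_s$ with respect to a $\sigma$-finite Borel measure $\mu$ on $(0,\infty)$. We assume that $s\mapsto(1+y^2)f_s$ is continuous into $L^1(\mu)$. The prior $G$ has compact support $\mathcal T$.

A contract is a pair $(l,p)$. The premium rate is $p\ge0$, and the coverage $l$ belongs to
$$\mathcal L=\{l\text{ measurable}: 0\le l(y)\le y\}.$$
Each claim of size $y$ is paid $l(y)$. We write $\mathbb E_s[l]$ for $\int lf_s\,d\mu$.

The insurer has risk aversion $\gamma_I=\varepsilon a_I$, where $a_I\ge0$. With compound Poisson claims, her MV utility per unit of time is $p-K_\tau(l)$, where
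$$K_\tau(l)=\lambda\mathbb E_s[\psi_\varepsilon(l)],\qquad \psi_\varepsilon(x)=x+\tfrac12\varepsilon a_Ix^2 .$$
We call this utility her profit. The customer's gain over remaining uninsured is $v_\tau(l,p)$. For an MV customer with risk aversion $\gamma=\varepsilon a(s)$, where $a$ is continuous and positive,
$$v_\tau(l,p)=\lambda\mathbb E_s\big[l+\gamma(Yl-\tfrac12l^2)\big]-p. \tag{2.1}$$
Other preferences are admitted in Section 3. We suppress the dependence of $K$ and $v$ on $\varepsilon$.

**Problem 2.1 (Insurer's problem).** A measurable menu $(l_\tau,p_\tau)_{\tau\in\mathcal T}$ is *feasible* if
$$U(\tau):=v_\tau(l_\tau,p_\tau)\ge\max\{0,\ v_\tau(l_{\tau'},p_{\tau'})\}\qquad\text{for all }\tau,\tau'\in\mathcal T .$$
Its profit is $\Pi=\int\pi\,dG$, where $\pi(\tau)=p_\tau-K_\tau(l_\tau)$. Determine the supremum $\Pi^*_\varepsilon$ of $\Pi$ over feasible menus.

Put $h(l)=\max_{(\lambda,s)\in\mathcal T}\lambda\mathbb E_s[l]$. The worst-case principle is
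$$P_\varepsilon(l)=\max_{\tau\in\mathcal T}K_\tau(l)=h(\psi_\varepsilon(l)). \tag{2.2}$$

**Problem 2.2 (Customer's problem).** Maximize $v_\tau(l,P_\varepsilon(l))$ over $l\in\mathcal L$.

Since $P_\varepsilon(0)=0$, any measurable selection of solutions is a feasible menu. We denote its profit by $\Pi^P_\varepsilon$. Our results hold for every selection.

We use two standard facts.

*Compactness.* Identify $l$ with $l(y)/y\in L^\infty(\mu)$. In the weak\* topology, $\mathcal L$ is compact and metrizable, and $\mathbb E_s[l]$ is jointly continuous in $(s,l)$. By Mazur's lemma, a concave functional that is continuous under $\mu$-a.e. convergence is upper semicontinuous.

*Myerson's lemma.* Suppose that a scalar type $\vartheta\in[\vartheta_0,\vartheta_1]$ has distribution function $F$ with positive density, and has utility $\vartheta\beta-t$ from a bounded allocation $\beta\ge0$ and a payment $t$. Every feasible mechanism satisfies $\mathbb E[t]\le\mathbb E[J\beta]$, where $J=\vartheta-(1-F)/F'$. Every nondecreasing $\beta$ is implemented, with equality, by $t=\vartheta\beta-\int_{\vartheta_0}^\vartheta\beta$.

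## 3 Frequency, severity and attitude uncertainty

### 3.1 Modelling

Let $x_\tau(l,p)=\lambda\mathbb E_s[l]-p$ be the customer's actuarial gain. We require an expansion in the manner of Pratt (1964).

**Assumption 3.1.** The following hold for all small $\varepsilon$.

(i) We have $v_\tau(0,0)=0$. The function $v_\tau$ is concave in $(l,p)$, nonincreasing in $p$, and continuous under a.e. convergence of $l$ together with convergence of $p$. It is continuous in $\tau$, uniformly over $l$ and bounded $p$.

(ii) Uniformly over $\tau$, $l$ and bounded $p$,
$$v_\tau(l,p)=x_\tau(l,p)+\varepsilon\big[b_\tau(l)+O(|x_\tau(l,p)|)+o(1)\big].$$
Here $b$ is bounded, is concave and a.e.-continuous in $l$, and is continuous in $\tau$ uniformly over $l$.

(iii) There are a constant $C$ and numbers $\eta_\varepsilon\to0$ such that, whenever $v_{\lambda,s}(l,p)\ge0$,
$$v_{\lambda,s}(l,p)\le x_{\lambda,s}(l,p)+\varepsilon C\,\mathbb E_s[(1+Y)l], \tag{3.1}$$
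$$v_{\lambda',s}(l,p)-v_{\lambda,s}(l,p)\ge(1-\eta_\varepsilon)(\lambda'-\lambda)\mathbb E_s[l]\qquad(\lambda'>\lambda). \tag{3.2}$$

**Example 3.1.** (i) The MV gain (2.1) satisfies the assumption with $b_\tau(l)=\lambda a\mathbb E_s[Yl-l^2/2]$ and $\eta_\varepsilon=0$. For bounded claims, so does the exponential-utility gain $\lambda\mathbb E_s[e^{\gamma Y}-e^{\gamma(Y-l)}]/\gamma-p$, with the same $b$.

(ii) In Stiglitz's one-period model, the loss $L$ equals a bounded $Y$ with probability $\lambda$ and is zero otherwise. Let $u_s$ be strictly increasing and concave, with $u_s(0)=0$, $u_s'(0)=1$, and $u_s''(\cdot)$ jointly continuous. Scaling the stakes by $\varepsilon$ gives
$$v_\tau(l,p)=\varepsilon^{-1}\mathbb E\big[u_s(\varepsilon(l(L)-L-p))-u_s(-\varepsilon L)\big].$$
Taylor's formula gives part (ii) of the assumption with $b_\tau(l)=-\frac12u_s''(0)\{\operatorname{Var}L-\operatorname{Var}(L-l(L))\}$. Accepted premiums are bounded, and $u_s'(\varepsilon\,\cdot)=1+O(\varepsilon)$ on bounded sets. Hence both $v-x$ and $\partial_\lambda v-\mathbb E_s[l]$ are $O(\varepsilon)(\mathbb E_s[l]+p)$. In particular, $v\ge0$ implies $p\le2\mathbb E_s[l]$ for small $\varepsilon$, and part (iii) follows. Wealth effects are therefore allowed.

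Let $Q$ be the law of $s$, and let $\Lambda(s)$ be the upper endpoint of the conditional law of $\lambda$.

**Assumption 3.2.** There are $\alpha,\kappa>0$ such that the following holds for $Q$-a.e. $s$. Given $s$, the distance $\Lambda(s)-\lambda$ has distribution function $G_s$, with a density $g_s$ that is positive exactly on an interval $(0,t_s)$. Moreover,
$$\lim_{t\downarrow0}\frac{g_s(t)}{t^{\alpha-1}}=\rho_s>0,\qquad g_s(t)\le M_st^{\alpha-1},\qquad tg_s(t)\le\kappa G_s(t),$$
where $\int M_s\,\mathbb E_s[(1+Y)^{2+\alpha}]\,dQ(s)<\infty$.

The standard case is $\alpha=1$. It holds, for example, if the conditional densities are continuous and lie between two positive constants on their supporting intervals, and third moments are bounded.

For $\delta,z\ge0$, define
$$N_\delta(s)=\{l\in\mathcal L:\Lambda(s)\mathbb E_s[l]\ge h(l)-\delta\},$$
$$w_s(l)=b_{\Lambda(s),s}(l)-\tfrac12a_I\Lambda(s)\mathbb E_s[l^2],\qquad \Phi^\delta_s(z)=\max_{l\in N_\delta(s)}\{w_s(l)-z\mathbb E_s[l]\}.$$
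Thus $N_0(s)$ consists of the coverages for which $(\Lambda(s),s)$ has the largest expected claims. The sets $N_\delta(s)$ are convex and compact, and $w_s$ is upper semicontinuous. Hence the maxima exist, and $\Phi_s^\delta\downarrow\Phi_s:=\Phi^0_s$ as $\delta\downarrow0$. The function $\Phi_s$ is nonnegative, convex and nonincreasing. It is upper semicontinuous in $(\Lambda(s),s)$, and so measurable in $s$. Set
$$A=\int_S\rho_s\int_0^\infty z^{\alpha-1}\Phi_s(z)\,dz\,dQ(s). \tag{3.3}$$

To see that $A$ is finite, put $H_s(z)=\mathbb E_s[Y(C(1+Y)-z)_+]$. Then
$$C\mathbb E_s[(1+Y)l]-z\mathbb E_s[l]\le H_s(z),\qquad \iint M_sz^{\alpha-1}H_s(z)\,dz\,dQ<\infty. \tag{3.4}$$
If $b_\tau(l)>0$, the actuarially fair contract with coverage $l$ is acceptable for small $\varepsilon$. Then (3.1) gives $b_\tau(l)\le C\mathbb E_s[(1+Y)l]$. It follows that $\Phi_s\le H_s$, so $A<\infty$ and $\Phi_s(\infty)=0$. By Tonelli's theorem,
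$$\iint\rho_sz^\alpha\,(-\Phi_s'(z))\,dz\,dQ=\alpha A. \tag{3.5}$$

### 3.2 Verification lemmas

The first lemma shows that a profitable menu can only sell each type a coverage for which he is nearly the worst risk.

**Lemma 3.1.** *Under Assumption 3.1 there are numbers $\delta_\varepsilon\to0$ such that every feasible menu with $\Pi\ge0$ satisfies, for all $\tau=(\lambda,s)\in\mathcal T$,*
$$|x_\tau(l_\tau,p_\tau)|\le\delta_\varepsilon,\qquad h(l_\tau)-\lambda\mathbb E_s[l_\tau]\le\delta_\varepsilon .$$

*Proof.* By (3.1), accepted premiums are uniformly bounded. Hence there is a constant $C_1$, independent of the menu, such that $|v_{\tau'}-x_{\tau'}|\le C_1\varepsilon$ for every type $\tau'$ and every contract in the menu. Thus $U+\pi\le C_1\varepsilon$, and $\Pi\ge0$ gives $\int U\,dG\le C_1\varepsilon$.

Consider the continuous pseudometric $d(\tau,\tau')=\int y|\lambda f_s-\lambda'f_{s'}|\,d\mu$. Truth-telling implies
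$$U(\tau')\ge U(\tau)-d(\tau,\tau')-2C_1\varepsilon .$$
Since $\mathcal T$ is the compact support of $G$, all $d$-balls of radius $r>0$ centred in $\mathcal T$ have mass at least some $n(r)>0$. Averaging over such a ball gives
$$\sup U\le\bar U_\varepsilon:=\inf_{r>0}\{r+2C_1\varepsilon+C_1\varepsilon/n(r)\},$$
and $\bar U_\varepsilon\to0$. For all $\tau$ and $\tau'$ we therefore have
$$x_{\tau'}(l_\tau,p_\tau)\le\bar U_\varepsilon+C_1\varepsilon,\qquad x_\tau(l_\tau,p_\tau)\ge-C_1\varepsilon .$$
Both claims follow with $\delta_\varepsilon=\bar U_\varepsilon+2C_1\varepsilon$. ∎

Now fix feasible menus with nonnegative profit, one for each $\varepsilon$. Label the type $(\Lambda(s)-\varepsilon z,s)$ by $(z,s)$. For a.e. $s$, this type lies in $\mathcal T$ whenever $0\le z\le t_s/\varepsilon$. Let $l_\varepsilon$ be its coverage, and put
$$m_\varepsilon=\mathbb E_s[l_\varepsilon],\qquad u_\varepsilon=U/\varepsilon,\qquad X_\varepsilon=(U+\pi)/\varepsilon .$$
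These three functions are set to zero for $z>t_s/\varepsilon$. Define also
$$r_\varepsilon=\varepsilon^{1-\alpha}g_s(\varepsilon z),\qquad R_\varepsilon=\varepsilon^{-\alpha}G_s(\varepsilon z),$$
$$I_\varepsilon=(1-\eta_\varepsilon)\int_z^\infty m_\varepsilon(z',s)\,dz',\qquad D_\varepsilon=X_\varepsilon r_\varepsilon-(1-\eta_\varepsilon)m_\varepsilon R_\varepsilon .$$
Double integrals below are taken with respect to $dz\,dQ(s)$.

**Lemma 3.2.** *Under Assumptions 3.1 and 3.2, the following hold for a.e. $s$ and all $z>0$.*

*(1) We have $l_\varepsilon\in N_{\delta_\varepsilon}(s)$ and $X_\varepsilon=w_s(l_\varepsilon)+o(1)$. Hence $\limsup(X_\varepsilon-z'm_\varepsilon)\le\Phi_s(z')$ for every $z'\ge0$.*

*(2) We have $u_\varepsilon\ge I_\varepsilon$, and*
$$\varepsilon^{-1-\alpha}\Pi=\iint D_\varepsilon-\iint(u_\varepsilon-I_\varepsilon)r_\varepsilon . \tag{3.6}$$

*(3) We have $\limsup D_\varepsilon\le\rho_sz^{\alpha-1}\Phi_s(z/\alpha)$. There is an integrable function $\bar H$ with $D_\varepsilon+\frac14m_\varepsilon R_\varepsilon\le\bar H$ for all small $\varepsilon$.*

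*Proof.* (1) Since $\lambda\le\Lambda(s)$, Lemma 3.1 gives $l_\varepsilon\in N_{\delta_\varepsilon}(s)$. The same lemma shows that the term $O(|x|)$ in Assumption 3.1(ii) tends to zero. The type converges to $(\Lambda(s),s)$, so $X_\varepsilon=w_s(l_\varepsilon)+o(1)$. The last claim follows from $\Phi_s^\delta\downarrow\Phi_s$.

(2) By truth-telling and (3.2), $U(\cdot,s)$ is nondecreasing, and its derivative is a.e. at least $(1-\eta_\varepsilon)\mathbb E_s[l_{\lambda,s}]$. The increment of a nondecreasing function is at least the integral of its derivative. Since $U\ge0$, we obtain $u_\varepsilon\ge I_\varepsilon$. Now $\varepsilon^{-1-\alpha}\Pi=\iint(X_\varepsilon-u_\varepsilon)r_\varepsilon$, and Tonelli's theorem gives $\iint I_\varepsilon r_\varepsilon=(1-\eta_\varepsilon)\iint m_\varepsilon R_\varepsilon$. This proves (3.6).

(3) We have $r_\varepsilon\to\rho_sz^{\alpha-1}$ and $R_\varepsilon\to\rho_sz^\alpha/\alpha$, while $X_\varepsilon$ and $m_\varepsilon$ are bounded. The first claim is therefore part (1) with $z'=z/\alpha$. Assumption 3.2 gives $R_\varepsilon\ge zr_\varepsilon/\kappa$. When $\eta_\varepsilon\le\frac12$, (3.1) and (3.4) yield
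$$D_\varepsilon+\tfrac14m_\varepsilon R_\varepsilon\le r_\varepsilon\Big(X_\varepsilon-\frac{z}{4\kappa}m_\varepsilon\Big)\le M_sz^{\alpha-1}H_s\Big(\frac z{4\kappa}\Big)=:\bar H .$$
The function $\bar H$ is integrable by (3.4). ∎

### 3.3 Solution of the optimal menu

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold.*

*(1) We have*
$$\alpha A\le\liminf_{\varepsilon\downarrow0}\frac{\Pi^P_\varepsilon}{\varepsilon^{1+\alpha}}\le\limsup_{\varepsilon\downarrow0}\frac{\Pi^*_\varepsilon}{\varepsilon^{1+\alpha}}\le\alpha^\alpha A .$$
*In particular, if $A>0$, then $\liminf\Pi^P_\varepsilon/\Pi^*_\varepsilon\ge\alpha^{1-\alpha}$.*

*(2) If $\alpha=1$ and $A>0$, the worst-case principle is asymptotically optimal:*
$$\Pi^*_\varepsilon=(A+o(1))\varepsilon^2,\qquad \Pi^P_\varepsilon/\Pi^*_\varepsilon\to1 .$$

*(3) Let $\alpha=1$ and $A>0$, and take any feasible menus with $\Pi/\Pi^*_\varepsilon\to1$. Then $\int U\,dG=(A+o(1))\varepsilon^2$. The contract $(l_\varepsilon,p_\varepsilon)$ of type $(\Lambda(s)-\varepsilon z,s)$ satisfies*
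$$U/\varepsilon\to\Phi_s(z),\qquad \big(p_\varepsilon-K_{\Lambda(s),s}(l_\varepsilon)\big)/\varepsilon\to0,$$
*in $dz\,dQ$-measure on bounded ranges of $z$. For MV customers we also have $\mathbb E_s[(l_\varepsilon-l^*)^2]\to0$ in this sense, where $l^*$ is the maximizer defining $\Phi_s(z)$.*

*Proof.* (1) For the upper bound, take menus with $\Pi\ge\max\{0,\Pi^*_\varepsilon-\varepsilon^{2+\alpha}\}$. Lemma 3.2 and the reverse Fatou lemma give
$$\limsup\varepsilon^{-1-\alpha}\Pi^*_\varepsilon\le\iint\rho_sz^{\alpha-1}\Phi_s(z/\alpha)=\alpha^\alpha A .$$

For the lower bound, consider the menu generated by $P_\varepsilon$. It has $\pi\ge0$ for every type, so Lemma 3.2 applies. Moreover, $P_\varepsilon\ge K_{\Lambda(s),s}$ and $\psi_\varepsilon(l)\ge l$, so
$$\pi/\varepsilon=X_\varepsilon-u_\varepsilon\ge zm_\varepsilon . \tag{3.7}$$

Fix $(z,s)$, and let $l^*\in N_0(s)$ attain $\Phi_s(z)$. The coverage $\tilde l=\psi_\varepsilon^{-1}(l^*)$ belongs to $\mathcal L$ and converges pointwise to $l^*$. Its premium is exactly $h(l^*)=\Lambda(s)\mathbb E_s[l^*]$. The actuarial gain of type $(z,s)$ from buying it is therefore
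$$-\varepsilon\big(z\mathbb E_s[\tilde l]+\tfrac12a_I\Lambda(s)\mathbb E_s[\tilde l^2]\big).$$
By Assumption 3.1(ii), his gain is $\varepsilon(\Phi_s(z)+o(1))$. His optimal choice does at least as well, so (3.7) gives
$$\liminf(X_\varepsilon-zm_\varepsilon)\ge\liminf u_\varepsilon\ge\Phi_s(z).$$
Comparing this with Lemma 3.2(1) at a point $z'>z$, we obtain
$$\liminf m_\varepsilon\ge\frac{\Phi_s(z)-\Phi_s(z')}{z'-z}. \tag{3.8}$$
Let $z'\downarrow z$. Then (3.7), Fatou's lemma and (3.5) give
$$\liminf\varepsilon^{-1-\alpha}\Pi_\varepsilon^P\ge\liminf\iint zm_\varepsilon r_\varepsilon\ge\alpha A .$$

(2) The two bounds coincide when $\alpha=1$.

(3) The menus have positive profit for small $\varepsilon$. By (3.6) and the upper bound,
$$\iint D_\varepsilon\to A,\qquad\iint(u_\varepsilon-I_\varepsilon)r_\varepsilon\to0 .$$
Dominated convergence gives $\iint(D_\varepsilon-\rho_s\Phi_s)_+\to0$. Hence $D_\varepsilon\to\rho_s\Phi_s$ in $L^1$.

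It suffices to prove the claims along a subsequence of an arbitrary sequence $\varepsilon\to0$. Choose one along which $D_\varepsilon$ converges a.e. Then $X_\varepsilon-zm_\varepsilon\to\Phi_s(z)$ a.e. The comparison that gave (3.8), applied on both sides of $z$, shows that $m_\varepsilon\to-\Phi_s'(z)$ a.e.

We have $0\le m_\varepsilon R_\varepsilon\le4(\bar H-D_\varepsilon)$, and the right side converges in $L^1$. Generalized dominated convergence and (3.5) give $\iint m_\varepsilon R_\varepsilon\to A$. Consequently
$$\varepsilon^{-2}\int U\,dG=\iint u_\varepsilon r_\varepsilon=(1-\eta_\varepsilon)\iint m_\varepsilon R_\varepsilon+o(1)\to A .$$

Fatou's lemma gives $\liminf u_\varepsilon\ge\liminf I_\varepsilon\ge\Phi_s$. Together with the last display, this implies $u_\varepsilon r_\varepsilon\to\rho_s\Phi_s$ in $L^1$. Along a further subsequence, $u_\varepsilon\to\Phi_s$ a.e., and then
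$$\big(p_\varepsilon-K_{\Lambda(s),s}(l_\varepsilon)\big)/\varepsilon=X_\varepsilon-u_\varepsilon-zm_\varepsilon+O(\varepsilon)\to0 .$$

Finally, $(l_\varepsilon+l^*)/2\in N_{\delta_\varepsilon}(s)$. For MV customers $w_s$ is quadratic, and evaluating it at this midpoint gives
$$\tfrac18\Lambda(s)(a+a_I)\mathbb E_s[(l_\varepsilon-l^*)^2]\le\Phi^{\delta_\varepsilon}_s(z)-\tfrac12\Phi_s(z)-\tfrac12\big(w_s(l_\varepsilon)-zm_\varepsilon\big).$$
The right side tends to zero a.e. ∎

The case $\alpha=1$ has a simple interpretation. Consider a customer whose frequency lies $t$ below the maximum. Giving him one more unit of expected indemnity per claim creates information rents worth $G_s(t)/g_s(t)\approx t$. The worst-case principle charges him a margin of $t$ for that unit. He therefore makes the choice the insurer would make for him, whatever his attitude. The maximum in (2.2) also steers him to coverages that customers with other severities do not want.

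**Remark 3.1.** The proof uses only that $\mathcal L$ is convex and compact, contains $0$, and is preserved by $\psi_\varepsilon^{-1}$. Theorem 3.1 therefore also holds when $l(y)$ and $y-l(y)$ must both be nondecreasing, with $A$ computed in that class. The results below concern the full class $\mathcal L$.

**Proposition 3.1.** *Let customers be MV, and let Assumption 3.2 hold. Then $A>0$ if and only if, with positive $Q$-probability, $N_0(s)$ contains a coverage with $\mathbb E_s[l]>0$. This is the case if $\Lambda$ is constant and the severities form a scale family, and in particular if $\Lambda$ is constant and the severity is known.*

*Proof.* If $l$ is such a coverage, then $cl\in N_0(s)$ for $c\in(0,1)$. For small $c$ we have $w_s(cl)=c\Lambda a\mathbb E_s[Yl]-O(c^2)>0$, so $\Phi_s>0$ near zero. If there is no such coverage, then $\Phi_s\equiv0$.

Now let $Y$ have the law of $\theta(s)Y_0$. Take a nonzero continuous function $k\ge0$ with compact support in $(0,\infty)$. The map $\theta\mapsto\mathbb E[k(\theta Y_0)]$ is continuous and tends to zero at $0$ and $\infty$. It therefore has a positive maximum at some $\theta^*$. A small multiple of $k(\theta^*y/\theta(s))$ lies in $N_0(s)$. ∎

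For a risk-neutral insurer, $P_\varepsilon=h$ is monotone and sublinear, as are the coherent risk measures of Artzner et al. (1999). The next result is a converse.

**Corollary 3.1.** *Suppose there are $n$ possible claim sizes and $a_I=0$. Let $\mathcal P:\mathbb R^n_+\to\mathbb R_+$ be monotone, sublinear, and positive away from $0$. Put*
$$\mathcal K=\{\nu\in\mathbb R_+^n:\nu\cdot l\le\mathcal P(l)\text{ for all }l\ge0\}.$$
*Let the vector of claim intensities $\nu=\lambda f$ have any continuous positive density on $\mathcal K$. Let customers be MV, with $a$ independent of $\nu$ and distributed arbitrarily on a compact subset of $(0,\infty)$. Then pricing by $\mathcal P$ earns a fraction tending to one of the optimal profit as $\varepsilon\to0$.*

*Proof.* The map $l\mapsto\mathcal P(l_+)$ is sublinear on $\mathbb R^n$, and its subdifferential at $0$ is $\mathcal K$. Hence $h=\mathcal P$ on $\mathcal L$. The set $\mathcal K$ is compact, convex and downward closed in $\mathbb R^n_+$, and it contains a positive multiple of each unit vector.

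Let $\varrho$ be the density of $\nu$. Given $f$, the density of $\lambda$ is proportional to $\varrho(\lambda f)\lambda^{n-1}$ on $[0,\Lambda(f)]$, and $\Lambda$ is bounded away from zero. Thus Assumption 3.2 holds with $\alpha=1$, bounded $M_s$, and $\kappa=\max\varrho/\min\varrho$.

If all coordinates of $f$ are positive, an outward normal to $\mathcal K$ at $\Lambda(f)f$ is nonnegative, because $\mathcal K$ is downward closed. A small multiple of this normal lies in $N_0(s)$. So $A>0$ by Proposition 3.1, and Theorem 3.1(2) applies. ∎

### 3.4 Results without a limit

In this subsection customers are MV and $\varepsilon=1$, and we drop the subscript $\varepsilon$. The first result needs no topology on the type space.

**Theorem 3.2.** *Let $\bar\nu$ be a finite measure with finite second moment. Suppose that a customer privately knows $(Z,\zeta,\gamma)$, and that his claims have intensity measure*
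$$\nu(dy)=\frac{\bar\nu(dy)}{1+Z\zeta(y)} .$$
*Here $Z$ is uniform on $[0,1]$ and independent of $(\zeta,\gamma)$. The jointly measurable random function $\zeta$ and the bounded coefficient $\gamma>0$ may have any joint law with $\zeta(y)\ge\gamma y$. Then the worst-case principle $P(l)=\int(l+\frac12\gamma_Il^2)\,d\bar\nu$ is exactly optimal. The coverage chosen is*
$$\hat l(y)=\frac{(\gamma y-Z\zeta(y))_+}{\gamma+\gamma_I(1+Z\zeta(y))}. \tag{3.9}$$

*Proof.* Fix $(\zeta,\gamma)$, and put $\varphi(y,l)=l+\gamma(yl-l^2/2)\ge0$. For a feasible menu and $z'<z$, truth-telling gives
$$U(z')-U(z)\ge(z-z')\int\frac{\zeta\,\varphi(y,l_z)}{(1+z\zeta)^2}\,d\bar\nu .$$
Thus $U$ is nonincreasing, and $-U'(z)$ is a.e. at least this integral. Since $U(1)\ge0$,
$$\int_0^1U\,dz\ge\int_0^1\!\!\int\frac{z\zeta\,\varphi(y,l_z)}{(1+z\zeta)^2}\,d\bar\nu\,dz. \tag{3.10}$$
The total surplus of type $z$ is $\int(\varphi-\psi)(1+z\zeta)^{-1}d\bar\nu$. The conditional profit is therefore at most
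$$\int_0^1\!\!\int\frac1{1+z\zeta}\Big[\frac{\varphi(y,l_z)}{1+z\zeta}-\psi(l_z)\Big]d\bar\nu\,dz .$$

Under $P$, the customer's gain is the $\bar\nu$-integral of the bracket. He maximizes the bracket for each $y$, which gives (3.9) and also maximizes the bound. For each $y$, the maximized bracket has $z$-derivative $-\zeta\varphi(y,\hat l)/(1+z\zeta)^2$. It vanishes at $z=1$, because $\zeta(y)\ge\gamma y$. Hence (3.10) holds with equality, and $P$ attains the bound. Averaging over $(\zeta,\gamma)$ completes the proof. ∎

For bounded claims, $\zeta$ may be a sufficiently large constant. The hypothesis then says that the mean time between claims is uniform on a wide enough interval. In that case a risk-neutral insurer can do no better than the expected-value principle, whatever the independent distribution of attitudes.

**Proposition 3.2.** *Let the severity be known, and suppose that $1+\gamma Y\le\bar k$ a.s. Let $\lambda$ be independent of $\gamma$, with $\mathbb P(\lambda>t)=(1-t)^\alpha$ on $[0,1]$. Put*
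$$q_\alpha(k)=\alpha^{1-\alpha}\,\frac{((\alpha+1)k-\alpha)^\alpha}{k^{\alpha+1}} .$$

*(1) We have $\Pi^P/\Pi^*\ge\min_{[1,\bar k]}q_\alpha$. For uniform frequency this bound is $1-(1-1/\bar k)^2$.*

*(2) If $\gamma$ is known, then also $\Pi^P/\Pi^*\le\max_{[1,\bar k]}q_\alpha$. Hence the constant $\alpha^{1-\alpha}$ in Theorem 3.1 is sharp.*

*Proof.* (1) Divide the coverage of a claim $y$ into layers $x\in(0,y)$. Per claim, a layer has value $1+\gamma(y-x)$ and cost $1+\gamma_Ix$. The ratio $k$ of value to cost decreases in $x$ and is at most $\bar k$. Let $\omega$ be the measure $(1+\gamma_Ix)\,dx$ on layers, integrated over the laws of $Y$ and $\gamma$.

Under $P$, a layer is bought when $\lambda k>1$. Hence
$$\Pi^P=\int\mathbb E[(1-\lambda);\lambda k>1]\,d\omega=\int_{k>1}\frac{\alpha}{\alpha+1}\Big(1-\frac1k\Big)^{\alpha+1}d\omega .$$
For each $\gamma$, apply Myerson's lemma to $\lambda$, whose virtual value is $J=\lambda-(1-\lambda)/\alpha$. This gives
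$$\Pi^*\le\int\mathbb E[(kJ-\lambda)_+]\,d\omega=\int_{k>1}\frac{k-1}{\alpha+1}\Big(\frac{\alpha(k-1)}{(\alpha+1)k-\alpha}\Big)^\alpha d\omega .$$
The ratio of the two integrands is $q_\alpha(k)$.

(2) Covering the layers with $kJ>\lambda$ gives a coverage that increases with $\lambda$. When $\gamma$ is known it can be implemented, so the bound on $\Pi^*$ is attained. As $\gamma\to0$ we may take $\bar k\to1$, and $q_\alpha(1)=\alpha^{1-\alpha}$. ∎

## 4 Severity and attitude uncertainty with known frequency

### 4.1 Modelling

Let customers be MV, let $a_I>0$, and normalize the known frequency to $\lambda=1$. Write $s=(\theta,a)$, where $\theta$ determines the severity and has compact metric support $\Theta$. We write $N_\delta(\theta)$ for the sets of Section 3.1 with $\Lambda\equiv1$.

**Assumption 4.1.** (i) (Exposure.) There are coverages $e_\theta\in\mathcal L$ such that $(\theta,\theta')\mapsto\mathbb E_{\theta'}[e_\theta]$ is continuous, $\mathbb E_\theta[e_\theta]>0$, and $\mathbb E_\theta[e_\theta]>\mathbb E_{\theta'}[e_\theta]$ for $\theta'\ne\theta$.

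(ii) One of the following holds.

- (a) The attitude $a$ is a continuous function of $\theta$. We then put $J=a$.
- (b) Given $\theta$, the attitude has a positive density on $[a_L,a_H]$ that is continuous in $(\theta,a)$. Its conditional virtual value $J(\theta,a)$ is nondecreasing in $a$.

Put $B_\theta(l)=\mathbb E_\theta[Yl-l^2/2]$ and $\Gamma_\theta(l)=\frac12a_I\mathbb E_\theta[l^2]$. For $j\ge0$, define
$$V(\theta,j)=\max_{l\in N_0(\theta)}\{jB_\theta(l)-\Gamma_\theta(l)\}.$$
Completing the square shows that the maximizer at $j=J_+$ is the $L^2(f_\theta\,d\mu)$-projection of $\chi Y$ onto $N_0(\theta)$, where $\chi=J_+/(J_++a_I)$. We denote it by $\hat l(\theta,a)$.

### 4.2 Solution of the optimal menu

**Theorem 4.1.** *Under Assumption 4.1,*
$$\lim_{\varepsilon\downarrow0}\Pi^*_\varepsilon/\varepsilon=\int V(\theta,J_+)\,dG>0 .$$

*Proof.* Positivity follows by taking small multiples of $e_\theta$ on the set where $J>0$.

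*Upper bound.* Take a feasible menu with $\Pi\ge0$, and write $p=\mathbb E_\theta[l]+\varepsilon t$. The customer's gain is $\varepsilon(aB_\theta(l)-t)$, and the profit is $\varepsilon(t-\Gamma_\theta(l))$. Participation in case (a), or Myerson's lemma for fixed $\theta$ in case (b), gives
$$\Pi/\varepsilon\le\int\big(J_+B_\theta(l)-\Gamma_\theta(l)\big)\,dG .$$
By Lemma 3.1, $l\in N_{\delta_\varepsilon}(\theta)$. The maximum of the integrand over $N_\delta(\theta)$ decreases to $V(\theta,J_+)$ as $\delta\downarrow0$. Dominated convergence gives the upper bound.

*Construction.* Put $\beta=B_\theta(\hat l)$ and $c=\Gamma_\theta(\hat l)$. The function $V$ is upper semicontinuous in $\theta$, and it is convex in $j$ with derivative $\beta$ at $J_+$. Projections are continuous. Hence $\beta$ and $c=J_+\beta-V$ are Borel, and in case (b) they are continuous in $a$, with $\beta$ nondecreasing. Set $t=a\beta$ in case (a), and $t=a\beta-\int_{a_L}^a\beta$ in case (b). In both cases $0\le t\le a\beta$ and $\int(t-c)\,dG=\int V(\theta,J_+)\,dG$.

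Fix $\eta\in(0,1)$. We apply Lusin's theorem, in case (b) to the map $\theta\mapsto(\beta,c)(\theta,\cdot)$ with values in $C[a_L,a_H]^2$. It gives a compact set $\Theta_0$ of probability at least $1-\eta$ such that $\beta$, $c$ and $t$ are continuous on $\mathcal T_0=\mathcal T\cap\{\theta\in\Theta_0\}$.

Choose a finite $\varepsilon^2$-net $(\theta_i,a_i)$ of $\mathcal T_0$, for the sum of its metric and the pseudometric $d$ of Lemma 3.1. Offer the null contract and the contracts
$$l_i=(1-\sqrt\varepsilon)\,\hat l(\theta_i,a_i)+\sqrt\varepsilon\,e_{\theta_i},\qquad p_i=\mathbb E_{\theta_i}[l_i]+\varepsilon(t_i-\eta),$$
where $t_i=t(\theta_i,a_i)$. These premiums are nonnegative for small $\varepsilon$. Let each type choose his best contract.

*Verification.* Since $\hat l(\theta_i,a_i)\in N_0(\theta_i)$,
$$\Delta_i:=\mathbb E_{\theta_i}[l_i]-\mathbb E_\theta[l_i]\ge\sqrt\varepsilon\,\big(\mathbb E_{\theta_i}[e_{\theta_i}]-\mathbb E_\theta[e_{\theta_i}]\big)\ge0 . \tag{4.1}$$
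If type $(\theta,a)$ takes contract $i$, his gain and the insurer's profit are
$$-\Delta_i+\varepsilon\big(aB_\theta(l_i)-t_i+\eta\big)\qquad\text{and}\qquad\Delta_i+\varepsilon\big(t_i-\eta-\Gamma_\theta(l_i)\big).$$
In particular, the profit from every type is at least $-C_2\varepsilon$, with $C_2$ independent of $\eta$.

Let $(\theta,a)\in\mathcal T_0$. The nearest net point gives him $\varepsilon(a\beta-t+\eta+o(1))>0$, so he buys. His chosen contract has $\Delta_i=O(\varepsilon)$. By (4.1) and exposure, every limit point of his chosen labels has the form $(\theta,a')$. Optimality of his choice gives
$$a\beta(\theta,a')-t(\theta,a')\ge a\beta(\theta,a)-t(\theta,a).$$

In case (a), $a'=a$. In case (b), the left side minus the right side equals $\int_{a'}^a(\beta(\theta,a')-\beta(\theta,u))\,du$. Monotonicity and continuity force $\beta$ to be constant between $a'$ and $a$. Then $t$ agrees at the two points. So does $c$, because two maximizers with the same value of $B_\theta$ must have the same value of $\Gamma_\theta$.

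Thus $\liminf\pi/\varepsilon\ge t-c-\eta$ on $\mathcal T_0$. Apply Fatou's lemma and let $\eta\downarrow0$. ∎

We finally solve the exponential example of Han and Li (2026).

**Proposition 4.1.** *Let $Y$ be exponential with mean $\theta$, where $\Theta=[\theta_L,\theta_H]$ and $0<\theta_L<\theta_H$. Let Assumption 4.1(ii) hold. Then exposure holds, and the following statements are true.*

*(1) For interior $\theta$ and $\chi>0$, the projection is the tent*
$$\hat l(y)=\min\{y,\ (\chi y-\sigma(y-\theta))_+\},$$
*where $\sigma>\chi$ solves $\mathbb E_\theta[(Y-\theta)\hat l]=0$.*

*(2) Suppose that $\theta$ is independent of $a$ and has a density bounded above and away from zero. Then feasible menus of excess-of-loss contracts earn at most $O(\varepsilon^2)$, which is a fraction $O(\varepsilon)$ of the optimum.*

*Proof.* Take $e_\theta(y)=ye^{-y/\theta}$. Then $\mathbb E_{\theta'}[e_\theta]=\theta'/(1+\theta'/\theta)^2$ has a strict maximum at $\theta'=\theta$.

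(1) Every $l\in N_0(\theta)$ satisfies the first-order condition $\mathbb E_\theta[(Y-\theta)l]=0$. For the displayed coverage, this expectation is positive at $\sigma=\chi$ and negative for large $\sigma$. Hence a root $\sigma>\chi$ exists. The tent minimizes $\frac12(l-\chi y)^2+\sigma(y-\theta)l$ over $l\in[0,y]$ for each $y$. It is therefore closest to $\chi Y$ among all coverages satisfying the first-order condition.

It remains to show that $\hat l\in N_0(\theta)$. Let $y_1$ be the peak of the tent, and put $m(r)=\mathbb E_{1/r}[\hat l]=\int\hat l'(y)e^{-ry}dy$. Then
$$-e^{ry_1}m'(r)=\int y\,\hat l'(y)e^{r(y_1-y)}dy .$$
The right side is strictly increasing in $r$, because $(y_1-y)\hat l'(y)$ is nonnegative and not a.e. zero. It vanishes at $r=1/\theta$. Hence $m$ has its global maximum there.

(2) Let $l=(y-y_0)_+$ with $y_0\in[0,\infty]$. Direct integration gives
$$n:=\partial_\theta\mathbb E_\theta[l]=(1+y_0/\theta)e^{-y_0/\theta}\in[0,1],\qquad B_\theta(l)=\theta^2n .$$
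The second expression increases in $\theta$. For fixed $a$, truth-telling therefore makes $U$ nondecreasing in $\theta$, with $U'\ge n$ a.e. Let $F$ be the distribution function of $\theta$. Integrating as in Lemma 3.2(2), the conditional profit is at most
$$\int\big(\varepsilon a\theta^2F'(\theta)-(1-F(\theta))\big)n\,d\theta\le\int\big(C_3\varepsilon-C_4(\theta_H-\theta)\big)_+d\theta=O(\varepsilon^2)$$
for positive constants $C_3$ and $C_4$. Theorem 4.1 gives the last claim. ∎

For small risk aversion, profitable trade is thus possible however wide the interval $[\theta_L,\theta_H]$ may be. The tent decreases for large claims, so this conclusion requires claim sizes to be verifiable.

## 5 Numerical examples

### 5.1 Hidden frequency

Let customers be MV and let the severity be known, with $\mathbb E[Y^3]<\infty$. Let $\lambda$ be independent of $a$, with a continuous positive density $g$ on $[\lambda_L,\lambda_H]$. Then $N_0(s)=\mathcal L$, and
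$$l^*(y)=\frac{(ay-z/\lambda_H)_+}{a+a_I},\qquad A=\frac{g(\lambda_H)\lambda_H^2}{6}\,\mathbb E[Y^3]\;\mathbb E\Big[\frac{a^3}{a+a_I}\Big].$$
For $a_I=0$ the premium is $\lambda_H\mathbb E[l]$. Relative to his own expected claims, a customer pays the loading $\xi=\lambda_H/\lambda-1$, and he chooses the deductible $\xi/\gamma$. The loading decreases with risk and does not depend on attitude. Han and Li (2026) obtain these two features under an imposed principle. Here they belong to a menu that is asymptotically optimal among all menus.

For uniform frequency on $[0,1]$, Proposition 3.2 gives the following guarantees. The number $\bar k-1$ bounds the loading a customer would pay for any layer.

| Largest acceptable loading | 10% | 25% | 50% | 100% |
|---|---|---|---|---|
| Guaranteed share of optimal profit | 120/121 | 24/25 | 8/9 | 3/4 |

For hidden severity, Corollary 3.1 applies to
$$\mathcal P(l)=\sum_i\bar\nu_il_i+\xi\Big(\sum_i\bar\nu_il_i^2\Big)^{1/2},\qquad \bar\nu_i>0,\ \xi\ge0 .$$
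This is the standard-deviation principle for one year of compound Poisson claims with intensities $\bar\nu_i$.

### 5.2 Known frequency

In Proposition 4.1, let the attitude be known and let $a_I\downarrow0$, so that $\chi\to1$. The tent pays claims in full up to $\theta$ and then falls linearly to zero at $(1+w)\theta$. Here $w>0$ solves
$$(e-2)w=2-(2+w)e^{-w}.$$
Numerically, $w\approx2.07$. To leading order in $\varepsilon$, the insurer earns about 32% of the full-information profit. The corresponding share for excess-of-loss menus is zero.

## 6 Conclusion

Under the conditions of Theorem 3.1(2), a multidimensional screening problem is solved to leading order by one premium principle. The insurer needs to know only which loss distributions are possible. Pricing each coverage at its worst-case cost then leads customers to sort themselves as the optimal menu would. When the frequency is known and severities can be exposed, profit has a larger order, and the shape of the coverage does the screening.

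Several questions remain. The general theorem is asymptotic and gives no rate of convergence. It does not identify the leading term when $A=0$, and for $\alpha\ne1$ it gives only bounds. Unbounded frequencies, such as gamma mixtures, fall outside the model, as do contracts that depend on the claims history.
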